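\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newenvironment{Proof}[1][Proof]{\par\medskip\noindent{\em #1.} }
{\hfill$\square$\par\medbreak}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newcommand{\din}{\partial_{\rm in}}
\newcommand{\dout}{\partial_{\rm out}}

\title{Small sets of least surface measure\\ on configuration spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the isoperimetric problem for the finite difference surface
measures of Houdr\'e and Privault, under a Poisson measure with finite
diffuse intensity. A set of measure $t\leq 1-e^{-1/4}\approx 0.22$ is shown
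to have inner surface measure at least $-(1-t)\log(1-t)/\sqrt2$, with
equality exactly for the events that a fixed region contains a point.
For the outer and total surface measures we find the sharp dimension free
asymptotics as $t\to0$. The first is Gaussian and the second is not.
We also determine the optimal constant in the associated Bobkov inequality.
\end{abstract}

\noindent{\bf Key words:} Poisson measures, configuration spaces,
extremal sets, surface measures, Bobkov's inequality.\\
{\em Mathematics Subject Classification.} 60E15, 60G55, 60H07, 28A75.

\section{Introduction}
An isoperimetric problem is solved when its extremal sets are known.
For Gaussian measures these are the half-spaces. On the discrete cube,
Talagrand \cite{talagrand} obtained dimension free bounds by measuring the
boundary of a set through the square root of the number of neighbors that
each of its points has outside the set, see also \cite{bobkov}, \cite{bg}.
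Extremal sets for this quantity were found much later. Building on
\cite{kp}, \cite{bim}, \cite{dir}, Durcik, Ivanisvili, Roos and Xie
\cite{dirx} gave a computer assisted proof that subcubes are minimizers under
the uniform measure.

Let now $\pi$ be the Poisson measure with finite diffuse intensity $\sigma$
on a Polish space $X$. A configuration $\omega$ has forward neighbors,
obtained by adding a point and weighted by $\sigma$, and backward neighbors,
obtained by deleting a point. Using both, Houdr\'e and Privault \cite{hp}
defined the inner and outer surface measures $\pi_s(\din A)$ and
$\pi_s(\dout A)$ of a set $A$ of configurations, and their sum
$\pi_s(\partial A)$. Their extension of an inequality of Bobkov and G\"otze
\cite{bg} gives
$$\pi_s(\partial A)\geq \tfrac12 I(\pi(A)),$$
where $I$ is the Gaussian isoperimetric function. For products of Poisson
laws of mean one, the sharp $L^1$ Poincar\'e inequality of Han and Wang
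\cite{hw} gives $\pi_s(\partial A)\geq 1.128\,\pi(A)\pi(A^c)$. These bounds
do not identify the best sets.

In this paper we ask which rare events have the least surface measure, and
find a different answer for each of the three surface measures. Let
${\cal I}_{\rm in}(t)$, ${\cal I}_{\rm out}(t)$ and ${\cal I}(t)$ be the
infima of $\pi_s(\din A)$, $\pi_s(\dout A)$ and $\pi_s(\partial A)$ over all
$(X,\sigma)$ and all measurable $A$ with $\pi(A)=t$. No monotonicity is
assumed on $A$. Our main result is the exact formula
\begin{equation}\label{i1}
{\cal I}_{\rm in}(t)=\frac{1-t}{\sqrt2}\log\frac1{1-t},
\qquad 0<t\leq 1-e^{-1/4}.
\end{equation}
Up to null sets, the only minimizers are the hitting sets
$\{\omega(B)\geq1\}$ with $e^{-\sigma(B)}=1-t$. Some restriction on $t$ is
necessary, since \eqref{i1} is false at $t=2/3$. We do not locate the
transition.

For the two other functions we prove that, as $t\to0$,
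\begin{equation}\label{i2}
{\cal I}_{\rm out}(t)=t\sqrt{\log(1/t)}+O(t),\qquad
{\cal I}(t)=\frac{\kappa}{\sqrt2}\,t\sqrt{\log(1/t)}+O(t),
\end{equation}
where
\begin{equation}\label{kappa}
\kappa=\min_{r>0}\frac{|r-1|(1+r^{-1/2})}{\sqrt{H(r)}},
\qquad H(r)=r\log r-r+1 .
\end{equation}
Both asymptotics are achieved by sets $\{\omega(B)\geq k\}$. For the outer
surface measure one takes $k/\sigma(B)\to1$, so that these sets approximate
Gaussian half-spaces. For the total surface measure this choice would give
the constant $2$, whereas $\kappa/\sqrt2\approx1.942$. The optimum is achieved
when $k/\sigma(B)$ tends to a minimum point of \eqref{kappa}, numerically
$2.025$, that is when $B$ holds about twice its expected number of points.

The proof of \eqref{i1} is a continuous version of the induction on the
dimension used in \cite{talagrand}, \cite{bg}, and it borrows from Kahn and
Park \cite{kp} the idea of combining two bounds at each step. Their second
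bound relies on the number of neighbors being an integer, which is no longer
the case here. We replace it by an auxiliary isoperimetric inequality, and
all verifications can then be done by hand. The proof of \eqref{i2} uses the
stochastic intensity of the process conditioned on $A$.

The paper is organized in the following way. Sect.~\ref{s2} contains the
notation and the basic examples. In Sect.~\ref{s3} we derive a comparison
principle by conditioning on the first point of a configuration. It is
applied in Sect.~\ref{s4} to prove \eqref{i1}, while \eqref{i2} is proved in
Sect.~\ref{s5}. Consequences for the isoperimetric constants of \cite{hp} are
collected in Sect.~\ref{s6}. In Sect.~\ref{s7} we find all the weightings of
forward and backward neighbors for which Bobkov's inequality holds. An
elementary lemma is proved in the appendix.

\section{Preliminaries}\label{s2}
Throughout, $\sigma$ is a non-zero, finite and diffuse Borel measure on a
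Polish space $X$. The space $\Omega$ of finite subsets of $X$, viewed as sums
of Dirac masses, carries the Poisson measure $\pi$ with intensity $\sigma$.
All sets and functions are measurable. For $F:\Omega\to\mathbb R$ put
$$D_xF(\omega)=\begin{cases}
F(\omega)-F(\omega+\delta_x),& x\notin\omega,\\
F(\omega)-F(\omega-\delta_x),& x\in\omega,
\end{cases}
\qquad D^+_xF=\max(D_xF,0).$$
\begin{definition}[\cite{hp}, Sect.~4]
For $A\subset\Omega$ let
$$K_A(\omega)=\int_X D^+_x1_A(\omega)\,(\sigma+\omega)(dx),
\qquad S(A)=E\big[\sqrt{K_A}\,\big].$$
The inner, outer and total surface measures of $A$ are
$$\pi_s(\din A)=\frac{S(A)}{\sqrt2},\qquad
\pi_s(\dout A)=\frac{S(A^c)}{\sqrt2},\qquad
\pi_s(\partial A)=\frac{S(A)+S(A^c)}{\sqrt2}.$$
\end{definition}
By the Mecke identity (\cite{lp}, Th.~4.1)
\begin{equation}\label{mecke}
E\left[\int_X Z(x,\omega)\,\omega(dx)\right]
=E\left[\int_X Z(x,\omega+\delta_x)\,\sigma(dx)\right],\qquad Z\geq0,
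\end{equation}
these quantities are unchanged when $A$ is modified on a null set.

Consider for example $A=\{\omega(B)\geq k\}$, with $k\geq1$ and
$\sigma(B)=b>0$. Then $K_A=k1_{\{\omega(B)=k\}}$ and
$K_{A^c}=b1_{\{\omega(B)=k-1\}}$, hence
\begin{equation}\label{count}
S(A)=\sqrt k\;e^{-b}\frac{b^k}{k!},\qquad S(A^c)=\sqrt{k/b}\;S(A).
\end{equation}
If $k=1$ and $\pi(A)=t$, this gives $S(A)=-(1-t)\log(1-t)$. Let $\Phi$ be the
standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. We shall
use that $II''=-1$, and that $I(t)=t\sqrt{2\log(1/t)}+O(t)$ as $t\to0$. If
$k\to\infty$ and $b$ is adjusted to keep $\pi(A)=t$ fixed, the central and
local limit theorems yield
\begin{equation}\label{gauss}
S(A)\to I(t),\qquad S(A^c)\to I(t).
\end{equation}

The space $(X,\sigma)$ is isomorphic, modulo null sets, to $(0,\lambda]$ with
Lebesgue measure, where $\lambda=\sigma(X)$. All proofs are written in this
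case. Denote by $\omega_{<s}$ and $\omega_{>s}$ the restrictions of $\omega$
to $(0,s)$ and $(s,\lambda]$. For bounded $F$ define the predictable processes
$$F^i_s(\omega)=\int_\Omega F(\omega_{<s}+i\delta_s+\eta_{>s})\,\pi(d\eta),
\qquad i=0,1,$$
and let $F_s=F^1_s$ if $s\in\omega$, and $F_s=F^0_s$ otherwise. Then $(F_s)$
is the right-continuous martingale with $F_0=E[F]$ and $F_\lambda=F$. We have
$F_{s-}=F^0_s$, and the Clark formula
\begin{equation}\label{clark}
dF_s=(F^1_s-F^0_s)(\omega(ds)-ds)
\end{equation}
holds for every $\omega$. Indeed, if $\omega$ has no point after $a$,
conditioning on the first point of $\eta_{>s}$ gives
$e^{-s}F_s=e^{-\lambda}F(\omega)+\int_s^\lambda e^{-x}F^1_x\,dx$ for
$s\geq a$. Applied to the initial segments of any configuration, this proves
\eqref{clark} between its points. The jumps are given by the definition of
$F_s$.

\section{Sections and a comparison principle}\label{s3}
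For $c\in\{0,1\}$ let
$$\phi_c(k)=\sqrt{c^2+k}-c,\qquad S_c(A)=E[\phi_c(K_A)],$$
so that $S_0=S$. For $a,p\geq0$ let
$$\Psi_c(a,p)=\sqrt{(a+cp)^2+p^2}-cp.$$
We have $\Psi_c(a,0)=a$, and $\Psi_c(a,p)=a+p\,\Delta(c+a/p)$ for $p>0$, where
$\Delta(y)=\sqrt{y^2+1}-y$ is positive, convex and decreasing. Thus $\Psi_c$
is increasing in both variables, and it is $1$-Lipschitz in $a$.

Given $A\subset\Omega$, the sections
$$A^0_s=\{\eta\subset(s,\lambda]:\eta\in A\},\qquad
A^1_s=\{\eta\subset(s,\lambda]:\eta+\delta_s\in A\}$$
are regarded as subsets of the Poisson space over $(s,\lambda]$, whose
measure is again denoted by $\pi$. We associate to them the following
functions of $s$:
\begin{align*}
u&=1-\pi(A^0_s),& v&=1-\pi(A^1_s),& f&=S_c(A^0_s),\\
p&=\pi(A^1_s\setminus A^0_s),& q&=\pi(A^0_s\setminus A^1_s),&
R&=E\big[\phi_c\big(K_{A^1_s}+1_{A^1_s\setminus A^0_s}\big)\big].
\end{align*}
By \eqref{clark}, applied to $1_{A^c}$ at $\omega=\emptyset$, the function $u$
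is Lipschitz and
\begin{equation}\label{du}
u'=u-v=p-q\quad\mbox{a.e.},\qquad u(\lambda)=1_{A^c}(\emptyset).
\end{equation}
\begin{lemma}\label{first}
The function $f$ is absolutely continuous, $f(\lambda)=0$, and with the
convention $0/0=0$,
\begin{equation}\label{df}
f-f'\geq R+\frac{q^2}{2(f+cq)}\quad\mbox{a.e.}
\end{equation}
Moreover $R\geq\Psi_c(S_c(A^1_s),p)$. If $c=0$ we also have
$R\geq p+S_1(A^1_s)$.
\end{lemma}
\begin{Proof}
Let $\zeta$ be the first point of $\omega$, with $\zeta=\lambda$ if
$\omega=\emptyset$. For $s\leq\zeta$ put
$$k_s=\sum_{x\in\omega}D^+_x1_A(\omega)+\int_s^\lambda D^+_x1_A(\omega)\,dx .$$
For $s<\zeta$ we have $k_s=K_{A^0_s}(\omega)$ and
$D^+_s1_A(\omega)=1_{A^0_s\setminus A^1_s}(\omega)$. If $\omega=\emptyset$
then $k_\zeta=0$, and if $\omega=\delta_\zeta+\eta$ then
$k_\zeta=K_{A^1_\zeta}(\eta)+1_{A^1_\zeta\setminus A^0_\zeta}(\eta)$.
As $s\mapsto k_s$ is Lipschitz and non-increasing, a change of variable gives
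$$\phi_c(k_s)=\phi_c(k_\zeta)+\int_s^\zeta
\phi_c'(k_x)1_{A^0_x\setminus A^1_x}(\omega)\,dx,$$
where $\infty\cdot0=0$. Multiply by $1_{\{\zeta>s\}}$ and take expectations.
Since $\pi(\zeta>x)=e^{-x}$ for $x<\lambda$, and since $\omega_{>x}$ is Poisson
conditionally on $\zeta>x$ as well as on $\zeta=x$, we get
$$e^{-s}f(s)=\int_s^\lambda e^{-x}\Big(R(x)
+E\big[\phi_c'(K_{A^0_x})1_{A^0_x\setminus A^1_x}\big]\Big)dx .$$
Now $\phi_c'=1/(2(\phi_c+c))$, so by the Cauchy-Schwarz inequality the
expectation under the integral is at least $q^2/(2(f+cq))$. This proves
\eqref{df}.

Next let $Y=\phi_c(K_{A^1_s})+c$. We have
$$R=S_c(A^1_s)+E\big[\Delta(Y)1_{A^1_s\setminus A^0_s}\big],\qquad
E\big[Y1_{A^1_s\setminus A^0_s}\big]\leq S_c(A^1_s)+cp,$$
and Jensen's inequality on $A^1_s\setminus A^0_s$ gives the first bound on
$R$. The second one follows from $\sqrt{k+i}\geq i+\phi_1(k)$, valid for
$k\geq0$ and $i=0,1$.
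\end{Proof}

For $G\in C^1([0,1])$ we write
$$T(u,v)=G(u)+G'(u)(v-u).$$
By \eqref{du}, the function $z=f-G(u)$ satisfies
\begin{equation}\label{dz}
z-z'=f-f'-T(u,v)\quad\mbox{a.e.}
\end{equation}
\begin{prop}\label{comp}
Let $c\in\{0,1\}$, and let $G\in C^1([0,1])$ be positive on $(0,1)$ with
$G(0)=G(1)=0$. If $c=0$, let $N$ be a function such that
$S_1(A)\geq N(\pi(A^c))$ for all $(X,\sigma)$ and all $A$. Assume that for
$0<u<1$, $0\leq v\leq1$ and $d=|u-v|$:
\begin{description}
\item{(a)} if $v>u$, then $T(u,v)\leq G(v)+\dfrac{d^2}{2(G(u)+cd)}$;
\item{(b)} if $v<u$, then either $T(u,v)\leq\Psi_c(G(v),d)$, or $c=0$ and
$T(u,v)\leq d+N(v)$.
\end{description}
Then $S_c(A)\geq G(\pi(A^c))$ for all $(X,\sigma)$ and all $A$.
\end{prop}
\begin{Proof}
Fix $\Lambda>0$, and let $\varepsilon$ be the supremum of
$G(\pi(A^c))-S_c(A)$ over all sets $A$ in Poisson spaces of total intensity at
most $\Lambda$. We have $0\leq\varepsilon\leq\max G$. Take such a set $A$ with
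$z(0)<0$. Since $z(\lambda)=0$, the function $z$ has a first zero $s_0$.
On $[0,s_0)$ we have $f<G(u)$, hence $0<u<1$. By definition of $\varepsilon$
we also have $S_c(A^1_s)\geq G(v)-\varepsilon$.

If $v\geq u$ then $q\geq d$, and Lemma~\ref{first} gives
$$f-f'\geq G(v)-\varepsilon+\frac{d^2}{2(G(u)+cd)}.$$
If $v<u$ then $p\geq d$, and it gives $f-f'\geq\Psi_c(G(v),d)-\varepsilon$,
as well as $f-f'\geq d+N(v)$ when $c=0$. In all cases \eqref{dz} yields
$z-z'\geq-\varepsilon$, that is $(e^{-s}z)'\leq\varepsilon e^{-s}$ a.e.\ on
$[0,s_0)$. Integrating,
$$-z(0)\leq\varepsilon(1-e^{-\Lambda}).$$
Taking the supremum over $A$ we obtain
$\varepsilon\leq\varepsilon(1-e^{-\Lambda})$, so $\varepsilon=0$.
\end{Proof}

\section{Minimizers of the inner surface measure}\label{s4}
We apply Prop.~\ref{comp} twice, first with $c=1$. Let $\nu=\sqrt2-1$, so
that $\nu^2+2\nu=1$.
\begin{prop}\label{aux}
For every $A\subset\Omega$,
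$$E\big[\sqrt{1+K_A}-1\big]\geq\nu\,\pi(A)\pi(A^c).$$
\end{prop}
\begin{Proof}
For $G(u)=\nu u(1-u)$ we have $T(u,v)=G(v)+\nu d^2$. Condition (a) holds
because $2\nu(G(u)+d)\leq\nu^2/2+2\nu<1$. After adding $d$ and squaring,
condition (b) becomes $2\nu(G(v)+d)+\nu^2d^2\leq1$. Since $d\leq1-v$, the
left-hand side is at most $\nu^2(1-v^2)+2\nu\leq1$.
\end{Proof}
From now on $u_0=e^{-1/4}$ and
\begin{equation}\label{G}
G(u)=u\,g(u),\qquad g(u)=\begin{cases}
5/4-u/u_0,& 0\leq u\leq u_0,\\
\log(1/u),& u_0\leq u\leq1 .
\end{cases}
\end{equation}
The function $G$ is concave and $C^1$. Since $g(1)=0$ and
$g'(u)=-1/\max(u,u_0)\leq-1$, we have
\begin{equation}\label{Gvar}
G(u)\geq u(1-u).
\end{equation}
The next lemma is proved in the appendix.
\begin{lemma}\label{two}
Let $G$ be given by \eqref{G}, and let $0<u\leq1$, $0\leq v\leq1$, $d=|u-v|$.
Then $T(u,0)\leq u$, and
\begin{align}
T(u,v)&<G(v)+\frac{d^2}{2G(u)} &&\mbox{if } v>u,\label{t1}\\
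T(u,v)&<\max\Big(\sqrt{G(v)^2+d^2},\ d+\nu v(1-v)\Big)
&&\mbox{if } 0<v<u.\label{t2}
\end{align}
\end{lemma}
\begin{theorem}\label{main}
For every $A\subset\Omega$ we have $\pi_s(\din A)\geq G(\pi(A^c))/\sqrt2$.
In particular, if $t=\pi(A)\leq1-e^{-1/4}$ then
\begin{equation}\label{sharp}
\pi_s(\din A)\geq\frac{1-t}{\sqrt2}\log\frac1{1-t}.
\end{equation}
In this range equality holds if and only if $A$ coincides, up to a null set,
with $\{\omega(B)\geq1\}$ for some Borel set $B\subset X$.
\end{theorem}
\begin{Proof}
The inequality follows from Prop.~\ref{comp} with $c=0$ and $N(v)=\nu v(1-v)$,
by Prop.~\ref{aux} and Lemma~\ref{two}. Hitting sets give equality in
\eqref{sharp} by \eqref{count}.

Conversely, assume equality in \eqref{sharp}, with $t\leq1-u_0$. In the
notation of Sect.~\ref{s3}, with $c=0$, we have $u(0)\geq u_0$ and $z(0)=0$.
The inequality just proved shows that $z\geq0$ and, together with
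Lemma~\ref{first} and Prop.~\ref{aux}, that
\begin{equation}\label{R}
R\geq\max\Big(\sqrt{G(v)^2+p^2},\ p+\nu v(1-v)\Big).
\end{equation}
Let $[0,s_1]$ be the largest initial interval on which $u\geq1/2$. On this
interval put
$$\rho=R+\frac{q^2}{2G(u)}-T(u,v),$$
where the fraction is $0$ if $q=0$. It is well defined since
$q\leq1-u\leq2G(u)$ by \eqref{Gvar}. By \eqref{R} and Lemma~\ref{two} we have
$\rho\geq0$, and $\rho=0$ is possible only if $v=0$ or $v=u$. In the second
case \eqref{R} forces $p=q=0$.

Using \eqref{df}, \eqref{dz} and $f=G(u)+z$ we find
$$z-z'\geq\rho-\frac{q^2}{2G(u)^2}\,z\geq\rho-2z .$$
Thus $(e^{-3s}z)'\leq-e^{-3s}\rho$. As $z\geq0$ and $z(0)=0$, it follows that
$\rho=0$ a.e.\ on $[0,s_1]$. In particular $u'=u-v\geq0$ there, so that
$s_1=\lambda$ and $u(\lambda)=1$, i.e.\ $\emptyset\notin A$.

Let $B=\{s:v(s)=0\}$. For $s\in B$ the section $A^1_s$ has full measure, and
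for a.e.\ $s\notin B$ it coincides with $A^0_s$ up to a null set. Hence, for
a.e.\ non-empty configuration $\omega$ with first point $\zeta$,
$$1_A(\omega)=1\ \mbox{ if }\zeta\in B,\qquad
1_A(\omega)=1_A(\omega-\delta_\zeta)\ \mbox{ if }\zeta\notin B.$$
The law of $\omega-\delta_\zeta$ is absolutely continuous with respect to
$\pi$ by \eqref{mecke}. An induction on $\omega(X)$, starting from
$\emptyset\notin A$, now gives $1_A=1_{\{\omega(B)\geq1\}}$ a.s.
\end{Proof}
A hitting set of measure $t$ exists as soon as $\sigma(X)\geq-\log(1-t)$, so
\eqref{i1} is proved.
\begin{remark}\rm
Inequality \eqref{sharp} fails at $t=2/3$ when $\sigma(X)$ is large. This
follows from \eqref{gauss}, since $I(2/3)<0.364<0.366<\frac13\log3$. We do not
know whether it holds up to $t=1/2$. The same sets show that the square root
is the critical power: for $0<\theta<1/2$ they satisfy $E[K_A^\theta]\to0$,
while $\pi(A)$ remains fixed.
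\end{remark}

\section{Outer and total surface measures}\label{s5}
Let $\chi(r)$ be the function minimized in \eqref{kappa}, extended by
continuity with $\chi(1)=\sqrt8$. It tends to infinity at $0$ and at
$\infty$. For $r>1$ we have
$$\frac{\chi(1/r)^2}{\chi(r)^2}=\frac{H(r)}{r-1-\log r}>1,$$
and $\chi(2)^2<7.55$. Hence the minimum is attained at some $r_*>1$, and
$\kappa<\sqrt8$. Taylor's formula gives
\begin{equation}\label{taylor}
2H(r)\leq\frac{(r-1)^2}{\min(1,r)},
\end{equation}
so that $\kappa\geq\sqrt2$.
\begin{theorem}\label{asym}
There is a universal constant $C$ such that for all $(X,\sigma)$ and all $A$
with $t=\pi(A)\in(0,1)$,
$$\pi_s(\dout A)\geq t\Big(\sqrt{\log(1/t)}-C\Big),\qquad
\pi_s(\partial A)\geq\frac{\kappa}{\sqrt2}\,t\Big(\sqrt{\log(1/t)}-C\Big).$$
The leading constants are optimal among bounds independent of $\sigma$, and
\eqref{i2} holds.
\end{theorem}
The two bounds are proved together, by estimating $S(A^c)+aS(A)$ for
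$a\in\{0,1\}$. Put $\kappa_0=\sqrt2$ and $\kappa_1=\kappa$. We shall test
$D1_A$ against a weight $\sqrt w$ on forward neighbors and a weight $\gamma$
on backward neighbors, chosen as follows.
\begin{lemma}\label{weights}
Let $w(r)=\max(H(r),(r-1)^2/\kappa_a^2)$ and
$\gamma(r)=\min(\sqrt{w(r)/r},C_0)$, $r\geq0$, where $\gamma(0)=C_0$. If
$C_0\geq6$ is a large enough constant, then
\begin{equation}\label{w1}
H\leq w,\qquad r\gamma^2\leq w,\qquad r\gamma^4\leq C_0^2w,\qquad
r\log^2r\leq C_0^2w,
\end{equation}
and
\begin{equation}\label{w2}
\kappa_aw\leq(r-1)^+(\sqrt w+a\gamma)+(1-r)^+(a\sqrt w+\gamma).
\end{equation}
\end{lemma}
\begin{Proof}
Relations \eqref{w1} follow from the definitions and from
$r\log^2r\leq(r-1)^2$. Where $\gamma=\sqrt{w/r}$, \eqref{w2} reads
$\kappa_a\sqrt w\leq|r-1|\,m$, with $m=1+a/\sqrt r$ for $r\geq1$ and
$m=a+1/\sqrt r$ for $r<1$. This holds because $m\geq1$ and
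$\kappa_a\sqrt H\leq|r-1|\,m$, by \eqref{kappa} if $a=1$ and by
\eqref{taylor} if $a=0$.

If $C_0$ is large, the truncation occurs in two cases only. Either $r$ is so
large that $\kappa_a\sqrt w=r-1$, and \eqref{w2} is clear, or $r\leq1/2$. In
the latter case $w\leq1$ and $\kappa_aw\leq3\leq(1-r)C_0$.
\end{Proof}
The argument below uses the intensity of a conditioned Poisson process, as in
\cite{kl}. See \cite{eg} for a related pathwise approach to Talagrand's
inequality on the cube.
\begin{Proof}[Proof of Th.~\ref{asym}]
Let $L=\log(1/t)$, $Q=\pi(\,\cdot\mid A)$ and $M=1_A$. Put $r_s=M^1_s/M^0_s$
if $M^0_s>0$, and $r_s=1$ otherwise. The derivative of $s\mapsto M_s$ vanishes
a.e.\ on its zero set, so by \eqref{clark} we have $M^1_s=r_sM^0_s$ for
a.e.\ $s$. For predictable $Z\geq0$, \eqref{mecke} then gives
$$E_Q\left[\int Z_s\,\omega(ds)\right]
=\frac1tE\left[\int Z_sM^1_s\,ds\right]
=E_Q\left[\int Z_sr_s\,ds\right].$$
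Thus $r$ is the intensity of $\omega$ under $Q$. A non-negative martingale is
absorbed at zero, so $Q$-a.s.\ $\inf_sM_s>0$ and the path of $r$ is bounded.

Write $w_s=w(r_s)$, $\gamma_s=\gamma(r_s)$, and define $V_s=\int_0^sw_x\,dx$ and
\begin{align*}
U^{\rm out}_s&=\int_0^s1_{\{r_x>1\}}w_x\,dx
+\int_{(0,s]}1_{\{r_x<1\}}\gamma_x^2\,\omega(dx),\\
U^{\rm in}_s&=\int_0^s1_{\{r_x<1\}}w_x\,dx
+\int_{(0,s]}1_{\{r_x>1\}}\gamma_x^2\,\omega(dx),\\
\tau&=\lambda\wedge\inf\{s:\max(V_s,U^{\rm out}_s,U^{\rm in}_s)\geq L\}.
\end{align*}
The process $1_{\{s\leq\tau\}}$ is predictable. For every $\omega$ we have
$V_\tau\leq L$, while $U^{\rm out}_\tau$ and $U^{\rm in}_\tau$ are at most
$L+C_0^2$.

\medskip\noindent{\em Step 1: duality.}
By the Cauchy-Schwarz inequality in $L^2(\sigma+\omega)$,
$$\sqrt{U^{\rm out}_\tau K_{A^c}}\geq
\int_0^\tau1_{\{r_s>1\}}\sqrt{w_s}\,D_s1_{A^c}\,ds
+\int_{(0,\tau]}1_{\{r_s<1\}}\gamma_s\,D_s1_{A^c}\,\omega(ds).$$
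The two integrals are bounded in absolute value by $\sqrt{\lambda L}$ and
$C_0\,\omega(X)$. Take expectations under $\pi$, use \eqref{mecke} for the
second integral, and condition on $\omega_{<s}$. This replaces $D_s1_{A^c}$
by $(r_s-1)M^0_s$ in the first integral and by $(1-r_s)M^0_s$ in the second.
Hence
$$\sqrt{L+C_0^2}\;S(A^c)\geq t\,E_Q\left[\int_0^\tau
\big((r_s-1)^+\sqrt{w_s}+(1-r_s)^+\gamma_s\big)ds\right].$$
Since $D1_A=-D1_{A^c}$, the same computation with $U^{\rm in}$ gives
$$\sqrt{L+C_0^2}\;S(A)\geq t\,E_Q\left[\int_0^\tau
\big((r_s-1)^+\gamma_s+(1-r_s)^+\sqrt{w_s}\big)ds\right].$$
By \eqref{w2} we obtain
\begin{equation}\label{step1}
(\sqrt L+C_0)\big(S(A^c)+aS(A)\big)\geq\kappa_a\,t\,E_Q[V_\tau].
\end{equation}

\noindent{\em Step 2: $V_\tau$ is close to $L$.}
Let $\psi_1=\gamma^21_{[0,1)}$, $\psi_2=\gamma^21_{(1,\infty)}$ and
$\psi_3=\log$, with $\psi_3(0)=0$, and put
$$Z^j_s=\int_{(0,s]}\psi_j(r_x)(\omega(dx)-r_x\,dx),\qquad j=1,2,3.$$
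By \eqref{w1} and the isometry for compensated point processes,
$$E_Q[(Z^j_\tau)^2]=E_Q\left[\int_0^\tau r_s\psi_j(r_s)^2ds\right]
\leq C_0^2L.$$
Relations \eqref{w1} also show that, $Q$-a.s., $U^{\rm out}\leq V+Z^1$,
$U^{\rm in}\leq V+Z^2$ and, by \eqref{clark},
$$\log\frac{M_s}t=\int_{(0,s]}\log r_x\,\omega(dx)-\int_0^s(r_x-1)dx
=\int_0^sH(r_x)dx+Z^3_s\leq V_s+Z^3_s.$$
If $\tau<\lambda$, one of $V_\tau$, $U^{\rm out}_\tau$, $U^{\rm in}_\tau$ is at
least $L$. If $\tau=\lambda$, then $\log(M_\tau/t)=L$. In both cases
$L\leq V_\tau+\sum_j|Z^j_\tau|$, $Q$-a.s. Therefore
$$E_Q[V_\tau]\geq L-3C_0\sqrt L\geq(\sqrt L+C_0)(\sqrt L-4C_0).$$
With \eqref{step1} this gives
$S(A^c)+aS(A)\geq\kappa_at(\sqrt L-4C_0)$, which proves both lower bounds.

\medskip\noindent{\em Step 3: optimality.}
By \eqref{gauss}, ${\cal I}_{\rm out}(t)\leq I(t)/\sqrt2=t\sqrt L+O(t)$.
For the total surface measure let $A=\{\omega(B)\geq k\}$ with
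$\sigma(B)=k/r$, and let $P=\pi(\omega(B)=k)$. Uniformly for $r$ in compact
subsets of $(1,\infty)$,
$$\frac{\pi(A)}P=\sum_{j\geq0}\prod_{i=1}^j\frac{k/r}{k+i}
=\frac r{r-1}+O(1/k),\qquad \log\frac1P=k\frac{H(r)}r+O(\log k),$$
the second relation being Stirling's formula. Take
$k=\lfloor Lr_*/H(r_*)\rfloor$. The function $H(r)/r$ has a positive
derivative at $r_*$, so for small $t$ there exists $r=r_*+O(L^{-1}\log L)$
such that $\pi(A)=t$. By \eqref{count},
$$\frac{S(A)+S(A^c)}t=\sqrt k\,(1+\sqrt r)\,\frac{r-1}r\,(1+O(1/k))
=\kappa\sqrt L+o(1).$$
This completes the proof of \eqref{i2}.
\end{Proof}

\section{Isoperimetric constants}\label{s6}
For fixed $(X,\sigma)$, the constants $h_2^+$, $h_2^-$ and $h_2$ of \cite{hp}
are the infima over $0<\pi(A)<1/2$ of
$$\frac{\pi_s(\din A)}{\pi(A)},\qquad\frac{\pi_s(\dout A)}{\pi(A)},\qquad
\frac{\pi_s(\partial A)}{\pi(A)}.$$
The constants $\tilde h_2^\pm$ are defined in the same way, with denominator
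$\pi(A)\pi(A^c)$ and $0<\pi(A)<1$. The estimates stated in \cite{hp}, Sect.~6,
are $h_2\geq0.398$ and $h_2^+\leq(1+\sqrt{\sigma(X)})^{1/2}$.
\begin{prop}
For every $(X,\sigma)$ we have
\begin{equation}\label{c1}
\tilde h_2^+=\tilde h_2^-=\frac1{\sqrt2},\qquad h_2^\pm>0.429,
\qquad h_2>0.859 .
\end{equation}
If $\sigma(X)>\log2$, then
\begin{equation}\label{c2}
h_2^\pm\leq\frac{\log2}{\sqrt2}<0.491,\qquad
h_2\leq\frac{\log2+\sqrt{\log2}}{\sqrt2}<1.079 .
\end{equation}
If $\sigma(X)\leq1/4$, then
\begin{equation}\label{c3}
h_2^+=\frac{\sigma(X)}{\sqrt2\,(e^{\sigma(X)}-1)}.
\end{equation}
\end{prop}
\begin{Proof}
Th.~\ref{main} and \eqref{Gvar} give $\tilde h_2^\pm\geq1/\sqrt2$. Hitting sets
with $\sigma(B)\to0$, and their complements, give the reverse inequality. By
concavity $G(u)\geq2G(1/2)\min(u,1-u)$, so $h_2^\pm\geq\sqrt2\,G(1/2)>0.4299$.
Since $h_2\geq h_2^++h_2^-$, this proves \eqref{c1}.

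For \eqref{c2}, apply \eqref{count} to $\{\omega(B)\geq1\}$ as
$\sigma(B)\uparrow\log2$, and to its complement as $\sigma(B)\downarrow\log2$.

If $\sigma(X)\leq1/4$ and $\pi(A)<1/2$, then $\emptyset\notin A$, so
$t=\pi(A)\leq1-e^{-\sigma(X)}$. The ratio $G(1-t)/t$ is non-increasing, and
Th.~\ref{main} shows that the infimum defining $h_2^+$ is attained at
$\{\omega(X)\geq1\}$. This gives \eqref{c3}.
\end{Proof}

\section{A remark on Bobkov's inequality}\label{s7}
For $\alpha,\beta\geq0$ let
$$\Gamma(F)=\alpha|DF|^2_{L^2(\sigma)}+\beta|DF|^2_{L^2(\omega)}.$$
Inequality (i) below is known for $(\alpha,\beta)=(2,0)$, cf.\ \cite{bg} and
\cite{hp}, Prop.~2.5. The implication (iii)$\Rightarrow$(ii) follows from Wu's
inequality \cite{wu} and \eqref{mecke}, in the manner of \cite{bp}. The point
of the next result is that (i) holds with the same weights. The proof uses the
martingale method of \cite{chl}, \cite{bm}, \cite{wu}.
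\begin{theorem}\label{bob}
For any fixed $(X,\sigma)$, the following three statements are equivalent:
\begin{description}
\item{(i)} $I(E[F])\leq E\big[\sqrt{I(F)^2+\Gamma(F)}\,\big]$ for all
$F:\Omega\to[0,1]$;
\item{(ii)} $E[F\log F]-E[F]\log E[F]\leq\frac12E[\Gamma(F)/F]$ for all $F$
with values in a compact subset of $(0,\infty)$;
\item{(iii)} $2H(r)\leq(r-1)^2(\alpha+\beta/r)$ for all $r>0$.
\end{description}
\end{theorem}
\begin{Proof}
(i)$\Rightarrow$(ii) is Beckner's limiting argument, cf.\ \cite{ledoux}. Let
$\psi(x)=-\varepsilon^{-2}I(\varepsilon)I(\varepsilon x)$. Applying (i) to
$\varepsilon F$ and using $\sqrt{x^2+y}\leq x+y/(2x)$, we get
$$E[\psi(F)]-\psi(E[F])\leq\tfrac12E[\psi''(F)\Gamma(F)].$$
As $\varepsilon\to0$, $\psi''(x)=I(\varepsilon)/I(\varepsilon x)$ tends to
$1/x$ locally uniformly on $(0,\infty)$, and (ii) follows.

(ii)$\Rightarrow$(iii). Apply (ii) to $r^{\min(\omega(X),n)}$ and let
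$n\to\infty$. For $F=r^{\omega(X)}$ the two sides are $\lambda H(r)E[F]$ and
$\frac\lambda2(r-1)^2(\alpha+\beta/r)E[F]$.

(iii)$\Rightarrow$(i). The function $W(x,y)=I(x)^2/y$ is $C^1$ on
$[0,1]\times(0,\infty)$. Let $(x_\theta,y_\theta)$, $0\leq\theta\leq1$, be a
segment in this set, and put $J(\theta)=I(x_\theta)$. Since
$JJ''=-(x_1-x_0)^2$, we have for $0<\theta<1$
$$\frac{d^2}{d\theta^2}W(x_\theta,y_\theta)
=\frac{2JJ''}{y_\theta}+\frac2{y_\theta}
\Big(J'-J\,\frac{y_1-y_0}{y_\theta}\Big)^2
\geq-\frac{2(x_1-x_0)^2}{y_\theta}.$$
By Taylor's formula for $H$, condition (iii) with $r=y_1/y_0$ states that
$2\int_0^1(1-\theta)y_\theta^{-1}d\theta\leq\alpha/y_0+\beta/y_1$, the case
$r=1$ following by continuity. Therefore
$$W(x_1,y_1)-W(x_0,y_0)-\nabla W(x_0,y_0)\cdot(x_1-x_0,y_1-y_0)
\geq-(x_1-x_0)^2\Big(\frac\alpha{y_0}+\frac\beta{y_1}\Big).$$
Let $Y$ be a random variable with values in a compact subset of $(0,\infty)$.
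We apply the chain rule to $W(F_s,Y_s)$ using \eqref{clark}, then Jensen's
inequality for the convex function $x^2/y$, and finally \eqref{mecke}:
\begin{align*}
\frac{I(E[F])^2}{E[Y]}-E\left[\frac{I(F)^2}Y\right]
&\leq E\left[\int_0^\lambda(F^1_s-F^0_s)^2
\Big(\frac\alpha{Y^0_s}+\frac\beta{Y^1_s}\Big)ds\right]\\
&\leq E\left[\int_0^\lambda(D_sF)^2
\Big(\frac\alpha{Y(\omega)}+\frac\beta{Y(\omega+\delta_s)}\Big)ds\right]
=E\left[\frac{\Gamma(F)}Y\right].
\end{align*}
The variable $Z=\sqrt{I(F)^2+\Gamma(F)}$ is square integrable. The choice
$Y=\min(Z,n)+1/n$ gives $I(E[F])^2\leq(E[Z]+1/n)(E[Z]+E[Z^2]/n)$, and it
remains to let $n\to\infty$.
\end{Proof}
Letting $r\to1$ in (iii) shows that $\alpha+\beta\geq1$, and the third order
term shows that equality requires $(\alpha,\beta)=(2/3,1/3)$. This pair does
satisfy (iii), because $1/y_\theta\leq(1-\theta)/y_0+\theta/y_1$. The same
proportions appear in Delyon's exponential inequality for martingales
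\cite{delyon}.

The constant $b_2$ of \cite{hp}, Sect.~2, is the largest $b$ for which (i)
holds with $\alpha=\beta=1/(2b)$. By Th.~\ref{bob},
$$b_2=\min_{r>0}\frac{(r-1)^2(1+1/r)}{4H(r)}\approx0.962 .$$
The choice $r=2$ already gives $b_2<0.971$, so the bound $b_2\geq1$ stated in
\cite{hp} needs a slight correction. Applied to indicator functions, (i)
yields $\pi_s(\partial A)\geq\sqrt{b_2}\,I(\pi(A))$. For small sets this gives
the constant $\sqrt{2b_2}\approx1.387$ in place of $\kappa/\sqrt2\approx1.942$.
Thus Th.~\ref{asym} is stronger than what Bobkov's inequality gives on
indicators, even with its best constant.

\section{Appendix}
\begin{Proof}[Proof of Lemma~\ref{two}]
First, $T(u,0)=-u^2g'(u)=u^2/\max(u,u_0)\leq u$. Next, $G''\geq-2/u_0$ a.e.\
and $\max G=25u_0/64<u_0/2$. Hence for $v>u$,
$$T(u,v)-G(v)\leq\frac{d^2}{u_0}<\frac{d^2}{2G(u)},$$
which is \eqref{t1}. For \eqref{t2} let $0<v<u$. Since $u_0/2<0.39$ and
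$\nu>0.414$, we have
\begin{equation}\label{num}
v/4<\nu v(1-v)\qquad\mbox{if } v\leq u_0/2 .
\end{equation}

\noindent{\em Case $u\geq u_0$.}
Let $b=\log(1/u)\leq1/4$, so that $T(u,v)=d+bv$. As $g'\leq-1/u$ on $[0,u]$,
we have $G(v)\geq v(b+d/u)$, and
$$G(v)^2+d^2-T(u,v)^2\geq v^2\Big(b+\frac du\Big)^2-b^2v^2-2bvd
=\frac{vd^2}{u^2}(v-2bu).$$
This proves \eqref{t2} if $v>2bu$. Otherwise
$v\leq2G(u)\leq2G(u_0)=u_0/2$, and \eqref{t2} follows from
$T(u,v)\leq d+v/4$ and \eqref{num}.

\medskip\noindent{\em Case $u<u_0$.}
Put $x=v/u_0$ and $y=d/u_0<1-x$. Then $G(v)=u_0x(5/4-x)$ and
$T(u,v)=G(v)+u_0y^2$. The inequality $T(u,v)^2<G(v)^2+d^2$ is therefore
equivalent to
\begin{equation}\label{last}
2x(5/4-x)+y^2<1 .
\end{equation}
If $x\geq1/2$, the left-hand side is less than $1+x/2-x^2\leq1$. If $x<1/2$
and $y\leq1/2$, it is less than $3/4+1/4$. So \eqref{last} holds in both
cases. There remains the case $x<1/2<y<1-x$. Then $y^2-y\leq-x(1-x)$, hence
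$$T(u,v)-d\leq u_0\big(x(5/4-x)-x(1-x)\big)=v/4,$$
and \eqref{num} applies.
\end{Proof}

\end{document}
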